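\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]

\begin{document}
\title{Emulating Smart Charging in Real Time on Multi-Cable Chargers with Irrevocable Parking Spots and Small Power Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-cable charger shares one output among several electric vehicles (EVs), so the choice of a parking spot restricts all later charging decisions. We show that, given small power margins and enough spare chargers, this restriction costs almost nothing. Take any reference controller that has a unit-power charger for each EV, keeps the facility load at most $B$, and completes every request. Suppose that at most $P$ EVs are parked at once, that each reveals its departure time and energy request on arrival, and that power is continuously divisible. For $\varepsilon,\gamma\in(0,1]$, we give a deterministic mechanism that uses $\lceil P/C\rceil+O\big(\frac{B}{\varepsilon\gamma}\log\frac{2}{\varepsilon\gamma}\big)$ chargers with $C$ cables and power $1+\varepsilon$. It fixes each spot on arrival and sees the reference's charging rates only as they occur. It completes every request, and at every instant its load is at most $1+\gamma$ times the reference load. No forecast of arrivals, prices, or solar generation is needed. Conversely, for $B\ge2$ and large $P$, every deterministic mechanism needs $\Omega(B/\varepsilon)$ chargers, even with unlimited cables.
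\end{abstract}

\section*{Notation}
\noindent
\begin{tabular}{@{}ll@{}}
$n,\ m$ & Indices of EVs and of chargers (EVSEs)\\
$t_n^-,\ t_n^+,\ h_n$ & Arrival, departure, and energy request\\
$M,\ C$ & Number of EVSEs, cables per EVSE\\
$P,\ B$ & Bounds on parked EVs and reference load\\
$\varepsilon,\ \gamma$ & Margins on EVSE power and facility load\\
$e_n(t),\ r_n(t)$ & Reference power, reference energy owed\\
$x_n(t),\ w_n(t)$ & Actual power, actual energy owed\\
$y(t),\ Y(s,t)$ & Reference load, its integral over $[s,t]$\\
$\bar e_m(t)$ & Largest $e_n(t)$ among the EVs at EVSE $m$\\
$\Gamma_m(s,t)$ & Integral of $\bar e_m+y/B$ over $[s,t]$
\end{tabular}

\section{Introduction}

Parked EVs can shift their demand toward hours with cheap or renewable energy. Many controllers exploit this flexibility by filling load valleys \cite{gan}, reducing costs online \cite{tang}, respecting transformer limits \cite{lee}, or pricing admissions \cite{sun}. They assume that any parked EV can be charged regardless of which others are charging, as long as the facility's supply allows it. In effect, each EV has its own electric vehicle supply equipment (EVSE).

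Single-Output-Multiple-Cable (SOMC) EVSEs \cite{zhang} save hardware by giving up this assumption. EVs at the same EVSE compete for its output, and they cannot be moved once parked. Ferguson et al.\ \cite{ferguson} examine online assignment heuristics for such facilities. Tucker and Alizadeh \cite{ta}, whose paper is our starting point, observe that poor assignments erode the benefits of smart charging. They propose a pricing mechanism that makes admission, spot, and schedule decisions together. Its competitive ratio is logarithmic when individual demands are small relative to capacities, and it grows with the width of the solar forecast. They size the facility by simulation. Their work raises a more basic question: how many SOMC EVSEs are needed to keep essentially \emph{all} the benefits of smart charging, when spots are assigned before the solar generation is known?

The closest results concern the elimination of job migration in multiprocessor scheduling. Consider jobs with deadlines that are feasible on $B$ machines with migration. Kalyanasundaram and Pruhs \cite{kp} show that $O(B)$ machines suffice offline without migration. Chan, Lam, and To \cite{clt} give an online non-migratory algorithm that uses $O(B/\varepsilon^2)$ machines of speed $1+\varepsilon$. Chen, Megow, and Schewior \cite{cms} show that no function of $B$ suffices online without extra speed. The algorithms of \cite{kp,clt} preserve deadlines, but they may run any machine at any time. They do not preserve the load profile, which is the purpose of smart charging.

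Preserving the profile changes the problem. If power may be drawn only when a smart charging controller draws it, the slack of an EV is unknown when it parks. An eight-hour stay may contain just one hour of supply. The controller may also choose to charge exactly those EVs that share an EVSE.

We show that the profile can nevertheless be preserved online. The mechanism runs any controller for dedicated EVSEs as a \emph{reference} and converts its decisions in real time. The contributions are as follows:
\begin{enumerate}
\item With margin $\varepsilon$ on EVSE power and $\gamma$ on facility load, $\lceil P/C\rceil+O\big(\frac{B}{\varepsilon\gamma}\log\frac2{\varepsilon\gamma}\big)$ EVSEs suffice to emulate every reference that completes its requests (Proposition~\ref{main}). The first term is needed just to plug in the EVs. The second is independent of the number of EVs, the horizon, and the range of energy requests.
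\item Guarantees on cost, peak load, and, when valuations are at least twice the energy cost, social welfare carry over to this hardware within a factor $1+O(\gamma)$ for small $\gamma$. No solar forecast is added to what the reference already uses (Corollary~\ref{welfare}).
\item For $B\ge2$ and large $P$, deterministic mechanisms need $\Omega(B/\varepsilon)$ EVSEs. Thus, for fixed $\gamma$ and large $P$, our count is optimal within a factor $O(\log(2/\varepsilon))$. With $\varepsilon=0$, they need one EVSE per EV (Proposition~\ref{lower}).
\end{enumerate}
To our knowledge, this is the first online elimination of migration that preserves the load at every instant. Unlike \cite{clt}, it requires an online reference schedule. Two ingredients are borrowed. Rule (A2) below is the neighbor-avoiding coloring of points inserted on a line; see \cite{asinowski}. The choice of a congested window before a missed deadline follows the analysis of earliest-deadline-first scheduling \cite{pstw,baker}.

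Section~\ref{model} defines the emulation problem. Section~\ref{mech} gives the mechanism and its guarantees. Section~\ref{infra} proves the lower bounds.

\section{System Model}\label{model}

\subsection{System Structure and User Characteristics}

We consider one facility, since several facilities can be treated separately. Finitely many admitted EVs arrive from time $0$ onward. EV $n$ stays during $[t_n^-,t_n^+)$ and requests energy $h_n>0$. Both $t_n^+$ and $h_n$ are revealed on arrival. At most $P$ EVs are parked at once. At a given instant, departures are handled first and arrivals are then handled one at a time.

The facility has $M$ EVSEs with $C$ cables each. An EV is assigned a free cable when it arrives and keeps it until it leaves. Admission and payment may have been settled earlier. The power of an EVSE can be divided continuously among its EVs, and each EV can accept all of it.

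As in \cite{ta}, only the total output of an EVSE is constrained. When arrivals, departures, and control decisions occur at the boundaries of time slots, a single output can deliver the amounts for a slot by serving its EVs in turn.

\subsection{Emulation Problem Formulation}

The reference chooses piecewise constant rates $e_n(t)$, zero outside the stays, such that
\begin{equation}\label{ref}
0\le e_n(t)\le1,\quad y(t):=\sum_n e_n(t)\le B,\quad \int e_n=h_n,
\end{equation}
where $B\ge1$ is known. The rates at time $t$ are revealed at time $t$. They may depend on prices, on solar generation, and even on our earlier decisions.

A mechanism chooses spots and rates $x_n(t)\ge0$ using only the past and the present. It is an \emph{$(\varepsilon,\gamma)$-emulator} if, for every arrival sequence and every reference,
\begin{subequations}
\begin{align}
\textstyle\sum_{n\text{ at }m}x_n(t)&\le1+\varepsilon &&\forall\,m,t,\label{power}\\
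\textstyle\sum_n x_n(t)&\le(1+\gamma)\,y(t) &&\forall\,t,\label{load}\\
\textstyle\int_{t_n^-}^{t_n^+}x_n&=h_n &&\forall\,n.\label{done}
\end{align}
\end{subequations}

For an EV that has arrived, let $r_n(t)=h_n-\int_{t_n^-}^te_n$ and $w_n(t)=h_n-\int_{t_n^-}^tx_n$. A parked EV is \emph{unfinished} if $w_n(t)>0$. Let $\bar e_m(t)$ be the largest reference rate at EVSE $m$, with empty maxima equal to zero, and put
\[
Y(s,t)=\int_s^ty,\qquad \Gamma_m(s,t)=\int_s^t\Big(\bar e_m+\frac yB\Big).
\]
Because the reference completes each request, an EV $n$ parked at $m$ at time $t$ satisfies
\begin{equation}\label{owed}
r_n(t)\le\Gamma_m(t,t_n^+).
\end{equation}

\section{Online Allocation Mechanism}\label{mech}

Fix $\varepsilon,\gamma\in(0,1]$ and set
\begin{gather}
\beta=\frac{\varepsilon\gamma}{36},\quad \delta=\frac\beta{20},\quad \rho=\frac1{1-\beta},\quad k=\Big\lceil\frac{4B}\delta\Big\rceil,\nonumber\\
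M=\lceil P/C\rceil+4k\big(1+\lceil\log_2(1/\delta)\rceil\big).\label{size}
\end{gather}

The quantity $\Gamma_m$ replaces clock time as the measure of an EV's slack. The mechanism copies the reference rate of an EV for as long as the EV might have little slack in this sense. The remaining power goes to the EVs that leave soonest.

\subsection{Parking Spot Assignment}

Each EV is \emph{tracked} once it has been assigned. A parked EV $n$ is permanently \emph{released} from tracking at the first time $t$ at which one of the following holds:
\begin{itemize}
\item[(R1)] $Y(t_n^-,t)+\sum_{j:\,t_j^+\le t_n^+}r_j(t)\ge Bh_n/\delta$, where the sum is over the EVs assigned so far;
\item[(R2)] some EV $j$ at the same EVSE has $t_j^+\le t_n^+$ and $r_j(t)\ge h_n/\delta$.
\end{itemize}
The tests are applied continuously and after each assignment. An EV that is not released remains tracked until it leaves, even if it is finished. The reference must deliver the residuals in both tests by time $t_n^+$. Hence, for $n$ at $m$,
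\begin{equation}\label{released}
n\text{ is ever released}\ \Longrightarrow\ h_n\le\delta\,\Gamma_m(t_n^-,t_n^+).
\end{equation}

EV $n$ has \emph{class} $i\in\mathbb Z$ if $2^i\le h_n<2^{i+1}$. Let $Y_i(s,t)$ be the energy that the reference gives to class $i$ during $[s,t]$. A \emph{cohort} consists of the EVs of one class $i$ that have the same index $\lfloor Y_i(0,t_n^-)/(k2^i)\rfloor$. Each cohort is kept as a list sorted by departure time, with ties broken by order of arrival. Entries are never deleted.

An arriving EV $n$ is inserted in its cohort's list. It is then sent to any EVSE that
\begin{itemize}
\item[(A1)] has a free cable;
\item[(A2)] was not assigned to any of the $k$ entries just before $n$ or the $k$ entries just after $n$ in the list;
\item[(A3)] holds no tracked EV $j$ with $\delta^2h_n<h_j<h_n/\delta^2$.
\end{itemize}
By (A3), two EVs tracked at the same EVSE at the same time satisfy
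\begin{equation}\label{sep}
\min\{h_j,h_n\}\le\delta^2\max\{h_j,h_n\}.
\end{equation}
In particular, those among them with requests at most $\bar h$ request at most $2\bar h$ in total.

\begin{proposition}\label{spot}
With $M$ as in \eqref{size}, every arriving EV finds an EVSE that satisfies (A1)--(A3).
\end{proposition}
\begin{proof}
Rule (A1) excludes at most $\lceil P/C\rceil-1$ EVSEs, and (A2) excludes at most $2k$.

Consider the tracked EVs of a class $i$ at time $t$. Let $j_1$ be the first of them to arrive and $j_2$ the last to leave. In the reference, their energy was either delivered during $[t_{j_1}^-,t]$ or is still owed by time $t_{j_2}^+$. Neither $j_1$ nor $j_2$ satisfies (R1), so this energy is less than $2B\,2^{i+1}/\delta$. The class therefore has fewer than $4B/\delta\le k$ tracked EVs.

Rule (A3) involves at most $4\log_2(1/\delta)+2$ classes. The three rules together exclude fewer than $M$ EVSEs.
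\end{proof}

The next bound says that, apart from a burst term, an EVSE receives only a small share of the requests that fit in any window. The window need not be known in advance.

\begin{proposition}\label{spread}
Fix an EVSE $m$, times $s\le d$, and $\bar h>0$. The EVs at $m$ with $s\le t_n^-<t_n^+\le d$ and $h_n\le\bar h$ request at most $12\bar h+\delta\,\Gamma_m(s,d)$ in total.
\end{proposition}
\begin{proof}
By (A2), two entries of a list that share an EVSE are separated by at least $k$ other entries. Later insertions preserve this. So, among the first $q$ entries of a list, at most $1+q/k$ are at $m$.

Fix a class $i$ and write $Y_i=Y_i(s,d)$. Consider the cohorts whose index lies between its values at times $s$ and $d$. There are at most $2+Y_i/(k2^i)$ of them. Their members that leave by $d$ form initial segments of the lists. The reference gives these members less than $k2^i$ before $s$ and at most $Y_i$ afterward. Hence they number at most $k+Y_i/2^i$.

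It follows that at most $3+2Y_i/(k2^i)$ of them are at $m$, and these request at most $6\cdot2^i+4Y_i/k$. Summing over the classes with $2^i\le\bar h$ gives $12\bar h+4Y(s,d)/k$. Finally, $4/k\le\delta/B$.
\end{proof}

\subsection{Charging Decisions}

The actual power is $x_n=f_n+g_n$. The \emph{tracking power} of an unfinished tracked EV $n$ at EVSE $m$ is
\begin{equation}\label{track}
f_n=\rho\Big(e_n-\max\{e_j: j\text{ tracked at }m,\ h_j<h_n\}\Big)^+.
\end{equation}
All other EVs have $f_n=0$. Smaller requests thus take priority when tracked EVs collide.

Each EVSE also \emph{nominates} its two unfinished EVs that leave first, or all of them if it has fewer than two. Nominees may be tracked or released. Only nominees have $g_n>0$, and $g_n$ has two parts:
\begin{itemize}
\item Each nominee at $m$ receives $\beta\bar e_m$.
\item The \emph{shared budget} $(\rho+\gamma/2)y-\sum_jf_j$ is offered to all nominees in order of departure. Each takes $\varepsilon y/(4B)$, or what is left if that is less.
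\end{itemize}
Ties are broken by order of arrival. The shared budget is nonnegative because $f_j\le\rho e_j$. The second nominee prevents one large request from blocking the others at its EVSE.

For a tracked EV, define the \emph{arrears} and the \emph{interference} by
\begin{align*}
u_n&=\big(w_n-\rho(r_n-\beta h_n)^+\big)^+,\\
\iota_n&=(\rho e_n-f_n)\,\mathbf 1\{r_n>\beta h_n,\ w_n>0\}.
\end{align*}
The arrears are the energy that uninterrupted tracking would not deliver before the last $\beta$ fraction of the reference's charge. They are zero on arrival, since $\rho(1-\beta)=1$. Almost everywhere,
\begin{equation}\label{arrears}
\dot u_n\le\iota_n-g_n\ \text{ if }u_n>0,\qquad \dot u_n=0\ \text{ if }u_n=0.
\end{equation}

\begin{proposition}\label{interf}
If EV $n$ is tracked at $m$ throughout $[s,t)$, then $\int_s^t\iota_n\le2\delta\,\Gamma_m(s,t_n^+)$.
\end{proposition}
\begin{proof}
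Write $\Gamma=\Gamma_m(s,t_n^+)$. If $r_n(s)\le\beta h_n$, the integral is zero. Otherwise \eqref{owed} gives $h_n<\Gamma/\beta$.

Say that $j$ \emph{interferes} if $h_j<h_n$ and $j$ is tracked at $m$ at some time in $[s,t)$ when $r_n>\beta h_n$. By \eqref{track}, $\int_s^t\iota_n$ is at most $\rho$ times the total request of the interfering EVs.

An interfering EV has $h_j\le\delta^2h_n$ by \eqref{sep}, so $r_n>\beta h_n>h_j/\delta$ at the time in question. Since (R2) has not released $j$, we have $t_j^+<t_n^+$.

The interfering EVs that arrived before $s$ were all tracked at time $s$, so they request at most $2\delta^2h_n$. By Proposition~\ref{spread}, the others request at most $12\delta^2h_n+\delta\Gamma$. Thus
\[
\int_s^t\iota_n\le\rho\,(14\delta^2/\beta+\delta)\,\Gamma=1.7\rho\,\delta\Gamma\le2\delta\Gamma.\qedhere
\]
\end{proof}

\subsection{Proposed Algorithm and Performance Guarantees}

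Algorithm~\ref{alg} collects the rules. Its rates change only at arrivals, departures, releases, completions, and changes of the reference rates. It is therefore well defined, and each event takes polynomial time. It uses future departure times only through their order.

\begin{algorithm}[t]
\small
\caption{\textsc{ParkAndTrack}}\label{alg}
\begin{algorithmic}[1]
\STATE Run the reference controller alongside the facility.
\FOR{each event}
\STATE Remove departing EVs and apply (R1)--(R2).
\FOR{each arriving EV, in turn}
\STATE Insert it in its cohort's list.
\STATE Assign it an EVSE satisfying (A1)--(A3).
\STATE Mark it as tracked and apply (R1)--(R2).
\ENDFOR
\STATE Read the current reference rates and compute \eqref{track}.
\STATE Select the nominees and compute their powers $g_n$.
\STATE Charge each EV at $f_n+g_n$ until the next event.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{main}
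In the model of Section~\ref{model}, for all $\varepsilon,\gamma\in(0,1]$, \textsc{ParkAndTrack} is an $(\varepsilon,\gamma)$-emulator with
\[
M=\Big\lceil\frac PC\Big\rceil+O\Big(\frac B{\varepsilon\gamma}\log\frac2{\varepsilon\gamma}\Big)
\]
EVSEs. The implied constant is absolute.
\end{proposition}

\begin{proof}
Proposition~\ref{spot} provides the spots. The tracking powers at $m$ are at most $\rho$ times the increments of a running maximum, so they sum to at most $\rho\bar e_m$. Since $\rho\le1+2\beta$, an EVSE supplies at most $\rho+2\beta+\varepsilon/2\le1+\varepsilon$. Since $\sum_m\bar e_m\le y$, the facility draws at most $(\rho+\gamma/2+2\beta)y\le(1+\gamma)y$. This proves \eqref{power} and \eqref{load}.

Suppose that \eqref{done} fails. Let $d$ be the first time at which an EV leaves with $w_n>0$, and let $\mathcal J=\{n:t_n^+\le d\}$. Define
\[
L(t)=\sum_{n\in\mathcal J:\ t_n^-<t}\big(w_n(t)-\rho\,r_n(t)\big).
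\]
Then $L(0)=0$ and $L(d)>0$. An arrival lowers $L$.

\emph{Step 1: choosing a window.}
Call an instant \emph{congested} if some nominee in $\mathcal J$ takes less than $\varepsilon y/(4B)$ from the shared budget. The whole budget then goes to $\mathcal J$. EVs outside $\mathcal J$ have $f_n\le\rho e_n$, so
\[
\sum_{n\in\mathcal J}x_n\ge\Big(\rho+\frac\gamma2\Big)y-\rho\sum_{n\notin\mathcal J}e_n=\rho\sum_{n\in\mathcal J}e_n+\frac\gamma2\,y.
\]
Hence $\dot L\le-\gamma y/2$ at congested instants. At other instants, $\dot L\le\rho y$.

Let $\nu(s,t)$ be the integral of $y$ over the uncongested instants of $[s,t]$. Let $a$ be the earliest time in $[0,d]$ with $\nu(a,d)\le\gamma Y(a,d)/8$. It exists because $d$ qualifies and both sides are continuous. Using $\rho+\gamma/2\le2$,
\begin{equation}\label{drop}
L(d)\le L(a)-\frac\gamma2Y(a,d)+2\nu(a,d)\le L(a)-\frac\gamma4Y(a,d).
\end{equation}
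The minimality of $a$ also gives
\begin{equation}\label{before}
\nu(s,a)>\frac\gamma8\,Y(s,a)\qquad\text{for all }0\le s<a.
\end{equation}

\emph{Step 2: the backlog of one EVSE.}
We show that EVSE $m$ contributes at most $\beta\,\Gamma_m(a,d)$ to $L(a)$. Throughout this step, only EVs of $\mathcal J$ at $m$ are considered.

Put $z_n=w_n$ if $n$ is released at some time during its stay, and $z_n=u_n$ if it is never released. In both cases $z_n$ is continuous and $w_n-\rho r_n\le z_n\le w_n$.

Let $s\le a$ be the latest time at which $z_n(s)=0$ for all $n$ with $t_n^-<s$. Such times form a closed set containing $0$, so $s$ exists. If $s=a$, the contribution of $m$ is nonpositive. Assume $s<a$ and write $\Gamma=\Gamma_m(s,d)$.

Let $\mathcal A$ be the set of EVs that are unfinished at some time in $(s,a)$. Call a member \emph{small} if $h_n\le\delta\Gamma$ and \emph{large} otherwise. There are two cases for a member $n$.
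\begin{itemize}
\item If $t_n^-<s$, then $w_n(s)>0=z_n(s)$. So $n$ is never released and $u_n(s)=0$. This forces $r_n(s)>\beta h_n$, and \eqref{owed} gives $h_n<\Gamma/\beta$.
\item If $t_n^-\ge s$, then $h_n\le\Gamma$ by \eqref{owed}. If $n$ is ever released, it is small by \eqref{released}.
\end{itemize}
Large members are therefore never released, and their requests lie in $(\delta\Gamma,\Gamma/\beta]$. As $\beta\delta>\delta^2$, inequality \eqref{sep} shows that \emph{large members have disjoint stays}.

For $t\in[s,a]$, let
\[
Z(t)=\sum_{n\text{ small},\ t_n^-<t}w_n(t)+\sum_{n\text{ large},\ t_n^-<t}u_n(t).
\]
The contribution of $m$ to $L(a)$ is at most $Z(a)$. Three sources feed $Z$ on $[s,a]$.
\begin{itemize}
\item Small members that arrived before $s$ are all tracked at time $s$. They bring at most $2\delta\Gamma$ by \eqref{sep}.
\item The other small members bring at most $13\delta\Gamma$ by Proposition~\ref{spread}.
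\item A large member has zero arrears at time $s_n=\max\{s,t_n^-\}$. Its interference afterward totals at most $2\delta\,\Gamma_m(s_n,t_n^+)$ by Proposition~\ref{interf}. The stays are disjoint, so these amounts sum to at most $2\delta\Gamma$.
\end{itemize}
The total is at most $17\delta\Gamma\le\beta\Gamma$.

We now bound the rate at which $Z$ is drained. At each $t\in(s,a)$, some $z_n(t)$ is positive, by the choice of $s$. Suppose first that a small member is unfinished. EVs of $\mathcal J$ have priority for nomination, there are two nominations, and at most one large member is present. So a small member is nominated. Otherwise the only unfinished member is large, has $u_n(t)>0$, and is nominated.

In either case, using \eqref{arrears} in the second, a nominee drains $Z$ at rate $g_n$. This rate is at least $\beta\bar e_m$, plus $\varepsilon y/(4B)$ at uncongested instants. By \eqref{before} and $\varepsilon\gamma/32\ge\beta$, the amount drained is at least
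\[
\beta\int_s^a\bar e_m+\frac{\varepsilon}{4B}\,\nu(s,a)\ge\beta\,\Gamma_m(s,a).
\]
Thus $Z(a)\le\beta\Gamma-\beta\,\Gamma_m(s,a)=\beta\,\Gamma_m(a,d)$.

\emph{Step 3: few EVSEs have a backlog.}
An EVSE that contributes a positive amount to $L(a)$ has an unfinished EV of $\mathcal J$ throughout some interval just before $a$. It then has a nominee in $\mathcal J$ throughout that interval.

By \eqref{before}, there are uncongested instants with $y>0$ arbitrarily close to $a$ from the left. At such an instant, each of these nominees takes $\varepsilon y/(4B)$ from a budget of at most $2y$. So at most $8B/\varepsilon$ EVSEs contribute positively. Summing Step~2 over them and using $\sum_m\bar e_m\le y$,
\[
L(a)\le\beta\Big(1+\frac8\varepsilon\Big)Y(a,d)\le\frac\gamma4\,Y(a,d).
\]
This also holds when $a=0$. With \eqref{drop} we obtain $L(d)\le0$, a contradiction.
\end{proof}

The margins can instead be taken out of the delivered energy. This suits EVs or transformers that cannot exceed their nominal ratings.

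\begin{corollary}
For $\varepsilon\in(0,1]$, a facility with $\lceil P/C\rceil+O(B\varepsilon^{-2}\log(2/\varepsilon))$ unit-power EVSEs can give every EV $h_n/(1+\varepsilon)$ online, while its load never exceeds $y(t)$.
\end{corollary}
\begin{proof}
Simulate the mechanism with $\gamma=\varepsilon$, and deliver its rates divided by $1+\varepsilon$.
\end{proof}

We next return to the objective of \cite{ta}. Let $\sigma(t)\ge0$ be the solar generation, $G(t)$ the transformer limit, and $\pi(t)\in[0,\bar\pi]$ the grid price. A load $y\le\sigma+G$ costs $\int\pi\,(y-\sigma)^+$. Social welfare is the total valuation $\sum_nv_n$ of the admitted EVs minus this cost.

\begin{corollary}\label{welfare}
Take any online admission and charging mechanism for dedicated EVSEs that satisfies \eqref{ref} and $y\le\sigma+G$, and parks at most $P$ EVs at once. Emulate it as in Proposition~\ref{main}, with the transformer limit raised by $\gamma(\sigma+G)$. Admissions and payments are unchanged. The peak load grows by a factor of at most $1+\gamma$, and the cost grows by at most $\gamma\int\pi y$. If $v_n\ge2\bar\pi h_n$ for all admitted EVs, the welfare is at least $1-\gamma$ times that of the reference.
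\end{corollary}
\begin{proof}
The statements on load and cost follow from \eqref{load}. Under the condition on valuations, the reference welfare is at least $\bar\pi\sum_nh_n\ge\int\pi y$. The loss is at most $\gamma$ times this amount.
\end{proof}

Under these conditions and for $\gamma<1$, a competitive ratio $\alpha$ for dedicated EVSEs becomes $\alpha/(1-\gamma)$ on SOMC hardware. The benchmark remains the offline optimum with dedicated EVSEs. The conversion makes no small-demand assumption, and it holds for every solar realization. Admission control and smart charging can therefore be designed without regard to which EVs share an output.

\section{Infrastructure Requirements}\label{infra}

Every emulator needs $\lceil P/C\rceil$ EVSEs to provide the cables. We now show that the power margin is essential and that the factor $1/\varepsilon$ cannot be avoided. In ordinary online load balancing, $O(B\log(1/\varepsilon))$ machines come within $1+\varepsilon$ of the optimum on $B$ machines \cite{aes}. Emulation needs exponentially more in its dependence on $\varepsilon$. The reason is that the reference can single out a run of consecutive arrivals after their spots have been fixed.

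\begin{proposition}\label{lower}
Let $B\ge2$ and $\gamma\ge0$. Consider a deterministic $(\varepsilon,\gamma)$-emulator with $M$ EVSEs and unlimited cables.
\begin{enumerate}
\item[(i)] If $\varepsilon=0$, then $M\ge P$.
\item[(ii)] If $\varepsilon>0$ and $P$ is sufficiently large in terms of $B$ and $\varepsilon$, then $M\ge\lfloor B/2\rfloor/(4\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At most $P$ EVs arrive, one at a time, at time $0$. The $n$th leaves at time $P+1-n$, and the requests total at most $1$. A \emph{run} is a set of consecutive arrivals. For a run with total request $H$ and largest request $h$, let $\ell_m$ be the part of $H$ assigned to EVSE $m$. We claim that
\begin{equation}\label{run}
\ell_m\le(1+\varepsilon)\max\{h,H/B\}\qquad\forall\,m.
\end{equation}
Indeed, stop the arrivals at the end of the run, and put $t^*=\max\{h,H/B\}\le1$. The reference charges each EV of the run at rate $h_n/t^*$ during $[0,t^*)$. It charges each earlier arrival during the last unit of time of that EV's stay, when all EVs of the run have left. By \eqref{load}, the emulator can charge the run only during $[0,t^*)$. This proves \eqref{run}.

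For (i), take $h_n=2^{-n}$ for $n=1,\dots,P$. Applying \eqref{run} to the run $n,\dots,P$ shows that EV $n$ shares its EVSE with no later arrival.

For (ii), put $b=\lfloor B/2\rfloor$ and $\tau=\varepsilon/b$. For a set $F$ of EVSEs, define the \emph{score} of a run by
\[
\Psi_F=\sum_{m\notin F}\ell_m+\sum_{m\in F}\min\{\ell_m,\tau H\}.
\]
We prove the following by induction on $j=0,\dots,M$. There are $c_j>0$ and $N_j<\infty$, depending only on $j$, $M$, and $B$, with this property. After any history, for any $F$ with $|F|=j$ and any available budget $\lambda>0$, an adversary can issue a run of at most $N_j$ EVs such that $c_j\lambda\le H\le\lambda$, no request exceeds $H/b$, and
\begin{equation}\label{score}
\Psi_F\ge\Big(\frac12-\frac j{4M}\Big)H.
\end{equation}

For $j=0$, issue $b$ requests of size $\lambda/b$.

For $j\ge1$, build the run from subruns with budget $\lambda'=\lambda/(16M^2)$. Let $H'$ be the total issued so far in this run. Call $m\in F$ \emph{light} if its current share satisfies $\ell_m\le\tau H'$. Initially all of $F$ is light. As long as $H'<\lambda/4$ and some $m$ is light, \emph{target} $m$: issue the subrun given by the induction hypothesis for $F\setminus\{m\}$.

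Each subrun has total at least $c_{j-1}\lambda'$. The loop therefore ends after a bounded number of EVs, with $c_{j-1}\lambda'\le H'\le\lambda/2$. No request exceeds $H'/b$. There are two cases.

If no EVSE is light, issue $b$ more requests of size $H'/b$. Now $H=2H'\le\lambda$, and the right side of \eqref{run} is $H'/b+\tau H'$. None of the new requests can go to $F$. Hence $\Psi_F\ge H/2$.

Otherwise, end the run with $H=H'\ge\lambda/4$. The scores of the subruns sum to at least $(\frac12-\frac{j-1}{4M})H$. An EVSE outside $F$ contributes exactly $\ell_m$ to this sum. An EVSE $m\in F$ contributes at most $\ell_m$, and we claim that it also contributes at most $\tau H+\lambda'$.

To see this, consider the last subrun that targets $m$. Before it, $m$ was light, so it had contributed at most $\tau$ times the total at that point. That subrun adds at most $\lambda'$. Each later subrun adds at most $\tau$ times its own total. If $m$ is never targeted, the last observation applies to all subruns. This proves the claim.

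Therefore $\Psi_F$ falls short of the sum of the scores by at most $M\lambda'\le H/(4M)$. This gives \eqref{score} and completes the induction.

Finally, take $j=M$ and $\lambda=1$. Then $M\tau H\ge\Psi_F\ge H/4$, so $M\ge b/(4\varepsilon)$ whenever $P\ge N_M$. Only finitely many values of $M$ lie below $b/(4\varepsilon)$, so a single threshold on $P$ excludes them all.
\end{proof}

For fixed margins, $B\ge2$, and sufficiently large $P$, the required number of EVSEs is thus $\Theta(P/C+B)$. Occupancy determines the number of cables, and peak load determines the number of spare outputs.

\section{Conclusion}

We showed that a facility with shared chargers and irrevocable parking spots can follow any feasible controller for dedicated chargers in real time. It needs margins $\varepsilon$ on charger power and $\gamma$ on facility load, and $O\big(\frac B{\varepsilon\gamma}\log\frac2{\varepsilon\gamma}\big)$ chargers beyond those that supply the cables. For deterministic mechanisms and large facilities, the dependence on $B$ is optimal, and the dependence on $\varepsilon$ is optimal up to a logarithm.

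The constants in \eqref{size} are large, so the result is a scaling law and does not yet give practical facility sizes. We do not know whether the dependence on $\gamma$ is necessary. The analysis also does not cover spots that must be fixed at booking time, or EVs with different maximum charging rates.

\end{document}
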